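# On a simple proof that correct logic programs are semi-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabent (2025) showed that a finite normal program which is correct w.r.t. an approximate specification is also semi-complete: each non-diverging main tree delivers all the results that the specification requires. The theorem assumes a sound variant of resolution, and an alphabet with infinitely many constants or with a non-constant function symbol absent from the program and the queries. This paper gives a simpler proof. We fix one model in which a required instance of the query is not false, and follow one branch of the given tree down to an answer. No derivation is lifted, no second tree is built, and success and failure need not be preserved by instantiation. The argument covers Kunen semantics and, with a counter added, the well-founded semantics.

---

This paper deals with the main theorem of Drabent (2025, Theorem 14), on which his method of constructing normal programs rests. It says that, over a sufficiently rich alphabet, correctness implies semi-completeness. An earlier version, for infinitely many function symbols and ground selected negative literals, is due to Drabent and Miłkowska (2005, Theorem 4.21).

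The proof of Drabent (2025) is operational. It supposes that an answer is missing from a tree, and builds a second tree for an instance of the query. It then shows that the second tree fails, by lifting its derivations to the first one. For this, lifts and the lifting lemma are extended to SLDNF-resolution, the selection rule has to be invariant under lifting, and three properties have to be preserved by instantiation.

We work in the given tree only. By correctness, a required ground instance of the query is not false in some model. A non-empty node that is not false in this model has a child that is not false. So a finite, non-floundering tree contains a branch of such nodes ending in a success.

The first two sections introduce the notation and specifications. Section 3 proves the theorem for Kunen semantics, and Section 4 does the same for the well-founded semantics. Two elementary lemmas on terms are proved in the supplementary material.

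## 1 Preliminaries

**Basic notions.** Our terminology follows Apt (1997) and Apt and Bol (1994). A *program* is a finite set of normal clauses, and a *query* is a finite sequence of literals. The alphabet is fixed and contains a constant. We write $\mathcal{HB}$ for the Herbrand base and $ground(P)$ for the set of ground instances of the clauses of $P$. An *answer* is an instance of a query, not a substitution.

**Interpretations.** Interpretations are 3-valued and are not necessarily Herbrand. The symbol $=$ denotes identity. We use the connectives of Kleene. Thus a query is not false iff none of its literals is false, and $\neg A$ is not false iff $A$ is not true. A formula follows ($\models_3$) from a theory if it is true in all its models under all valuations.

Let $M$ be an interpretation and $v$ a valuation of the variables in $M$. By $t^v$ we denote the value of a term $t$. For an atom, query or clause $E$, let $E^v$ be $E$ with each argument $t$ of a predicate symbol replaced by $t^v$. We call $E^v$ an *$M$-instance* of $E$. For ground $E$ it does not depend on $v$, and we write $E^M$. When $M$ is a Herbrand interpretation, $M$-instances are ground instances.

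**Kunen semantics.** This semantics (KS) is given by the 3-valued consequences of the completion $comp(P)$ (Clark 1978; Kunen 1987). The completion includes Clark's equality theory CET. Its axioms say that function symbols denote injective functions with pairwise disjoint ranges, and that $X\neq t$ for each term $t$ properly containing $X$.

In a model $M$ of $comp(P)$, an atom has the same truth value as the right-hand side of its completed definition. That side is a disjunction over the clauses for the predicate. Hence:

> **(S)** Each $M$-instance of an atom that is not false in $M$ is the head of an $M$-instance of a clause of $P$ whose body is not false in $M$.

**The well-founded semantics.** This semantics (WFS) is given by a 3-valued Herbrand interpretation $WF(P)$ (Van Gelder et al. 1991). A set $U\subseteq\mathcal{HB}$ is *unfounded* w.r.t. $WF(P)$ if each clause of $ground(P)$ with its head in $U$ has a body literal false in $WF(P)$, or a positive body literal in $U$. We need one fact, which is part of the fixed point definition of $WF(P)$: the atoms of such a set are false in $WF(P)$.

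## 2 Specifications

**Definition 1.** A **specification** is a pair $spec=(\mathit{Snf},\mathit{St})$ of subsets of $\mathcal{HB}$. A ground query is

- **allowed** if its positive literals are in $\mathit{St}$ and its negated atoms are outside $\mathit{Snf}$,
- **required** if its positive literals are in $\mathit{Snf}$ and its negated atoms are outside $\mathit{St}$.

We do not assume $\mathit{Snf}\subseteq\mathit{St}$. In the notation of Drabent (2025), a ground query $G$ is allowed iff $\mathit{St}\cup\mathit{Snf}'\models G'$, and required iff $\mathit{St}\cup\mathit{Snf}'\models G''$. The definitions of correctness and completeness below are his, expressed in these two words.

## 3 Correctness and completeness, Kunen semantics

### 3.1 Program correctness

**Definition 2 (Correctness, Kunen semantics).** A program $P$ is **correct** w.r.t. $spec$ under KS if, for each query $Q$,

- (i) $comp(P)\models_3 Q$ implies that every ground instance of $Q$ is allowed,
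- (ii) $comp(P)\models_3\neg Q$ implies that no ground instance of $Q$ is required.

### 3.2 SLDNF-resolution

Like Drabent (2025), we admit any variant of SLDNF-resolution whose main trees have the following form.

A **main SLDNF-tree** $T$ for $P$ and $Q$ is a tree of queries with root $Q$. A literal is selected, in an arbitrary way, in each non-empty node. For a node $R$, let $\sigma_R$ be the composition of the mgu's on the path from the root to $R$.

1. Let $R=\vec K,\neg A,\vec L$ with $\neg A$ selected. Then one of the following holds.
   - (a) $R$ is a leaf marked *floundered*.
   - (b) $R$ is a leaf marked *failed*, and $A$ succeeds with an answer that is a variant of $A$.
   - (c) $R$ has the single child $\vec K,\vec L$, and $A$ finitely fails.
2. Let $R=\vec K,A,\vec L$ with an atom $A$ selected. Each clause of $P$ is standardized apart, giving a variant $H\gets\vec B$ that shares no variable with $R$ or $Q\sigma_R$. If $A$ and $H$ are unifiable then $R$ has a child $(\vec K,\vec B,\vec L)\mu$, where $\mu$ is an mgu of $A$ and $H$. If $R$ has no children, it is marked *failed*.

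The **answers** of $T$ are the queries $Q\sigma_R$ for its empty nodes $R$. The tree **finitely fails** if it is finite and all its leaves are marked failed. It is **non-diverging** if it is finite and has no floundered leaf.

We assume **soundness**: $comp(P)\models_3 Q\rho$ for each computed answer $Q\rho$, and $comp(P)\models_3\neg Q$ for each finitely failing $Q$.

Drabent (2025) additionally assumes that instantiation preserves finite failure, success with a most general answer, and the property of a negative literal of being "dealt with" (that is, of not causing floundering). We do not need these assumptions.

### 3.3 Semi-completeness under the Kunen semantics

**Definition 3 (Semi-completeness, Kunen semantics).** A program $P$ is **SLDNF-semi-complete** w.r.t. $spec$ if the following holds for each query $Q$, each non-diverging main SLDNF-tree $T$ for $P$ and $Q$, and each instance $Q\theta$.

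- (i) If every ground instance of $Q\theta$ is required, then $Q\theta$ is an instance of an answer of $T$.
- (ii) If no ground instance of $Q$ is allowed, then $T$ finitely fails.

It is **semi-complete** w.r.t. $spec$ under KS if, for each $Q$ that has such a tree, $comp(P)\models_3 Q$ whenever every ground instance of $Q$ is required, and $comp(P)\models_3\neg Q$ whenever none is allowed.

The first notion implies the second, by soundness, with $\theta$ empty.

The language is **extended** if its alphabet contains infinitely many constants, or a non-constant function symbol occurring neither in $P$ nor in the considered queries $Q$ and $Q\theta$. This is the assumption used by Drabent (2025, Lemma 12). One unused constant would not be enough.

**Example 4.** Let a constant $c$ be the only function symbol, let $P=\{p(X,X)\}$, and let $\mathit{Snf}=\mathit{St}=\{p(c,c)\}$. The program is correct, since $\{p(c,c)\}$ is a 2-valued model of $comp(P)$. The only ground instance of $p(Y,Z)$ is required. Yet $p(Y,Z)$ is not an instance of its only answer, a variant of $p(X,X)$.

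We use two known facts about terms. The first goes back to Clark (1978). The second is the familiar device of freezing variables (Maher 1988; Drabent 2016b), and corresponds to Lemma 12 of Drabent (2025). Both are proved in the supplementary material.

**Lemma 5 (Unification).** *Let $M$ satisfy CET, and let $E,F$ be atoms or queries with $E^v=F^v$. Then $E$ and $F$ are unifiable. For each of their mgu's $\mu$ there is a valuation $w$ such that $(t\mu)^w=t^v$ for all terms $t$.*

**Lemma 6 (Freezing).** *Let $E,F$ be queries, let $X_1,\ldots,X_k$ be the variables of $E$, and let $u_1,\ldots,u_k$ be distinct ground terms whose main symbols occur neither in $E$ nor in $F$. If $E\{X_1/u_1,\ldots,X_k/u_k\}$ is an instance of $F$, then so is $E$.*

The next lemma is the core of the proof. Its reasoning is that of Clark's (1978) justification of negation as failure, read contrapositively, in three values, and with the answer carried along. Clark also stated that the answers of a finite tree exhaust the correct ones, and De Giacomo (1992) proved this by partial evaluation, for consistent 2-valued completions. That result does not suffice here, because we know only that a required instance is not false in one model.

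**Lemma 7 (Descent).** *Let $T$ be a non-diverging main SLDNF-tree for $P$ and $Q$. If a ground instance $G$ of $Q$ is not false in some model $M$ of $comp(P)$, then $G$ is an instance of an answer of $T$.*

*Proof.* For a node $R$ of $T$ and a valuation $v$ in $M$, call the pair $(R,v)$ *live* if

$$R^v \text{ is not false in } M \qquad\text{and}\qquad (Q\sigma_R)^v=G^M .$$

We have $G=Q\gamma$ for some $\gamma$. The root is live with any $v$ that gives each variable $X$ of $Q$ the value of $X\gamma$. We show that if $(R,v)$ is live and $R$ is not empty, then a child of $R$ belongs to a live pair.

1. Let $R=\vec K,\neg A,\vec L$ with $\neg A$ selected. Then $A^v$ is not true in $M$, so soundness excludes case (b). Case (a) does not occur in $T$. Hence $R$ has the child $\vec K,\vec L$, which is live with the same $v$.

2. Let $R=\vec K,A,\vec L$ with $A$ selected. By (S), some clause of $P$ has an $M$-instance $A^v\gets\beta$ with $\beta$ not false. Let $H\gets\vec B$ be the variant of this clause taken at $R$. Its variables do not occur in $R$ or $Q\sigma_R$, so we may redefine $v$ on them to obtain $H^v=A^v$ and $\vec B^v=\beta$. By Lemma 5, $R$ has a child $R_1=(\vec K,\vec B,\vec L)\mu$, and for some $w$
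$$R_1^{\,w}=\vec K^v,\beta,\vec L^v\qquad\text{and}\qquad (Q\sigma_R\mu)^w=(Q\sigma_R)^v=G^M .$$
So $(R_1,w)$ is live.

As $T$ is finite, we reach a live pair $(R,v)$ with $R$ empty. By Lemma 5, the answer $Q\sigma_R$ is unifiable with $G$. Since $G$ is ground, it is an instance of this answer. $\square$

**Theorem 8 (Semi-completeness, Kunen semantics).** *Over an extended language, a program $P$ that is correct w.r.t. $spec$ under KS is SLDNF-semi-complete, and hence semi-complete under KS, w.r.t. $spec$. Over an arbitrary language, part (ii) of Definition 3 still holds, and so does part (i) for ground $Q\theta$.*

*Proof.* Let $T$ be a non-diverging main SLDNF-tree for $P$ and $Q$.

(i) Assume that every ground instance of $Q\theta$ is required. Replace the variables of $Q\theta$ by distinct ground terms whose main symbols occur neither in $P$ nor in $Q\theta$. An extended language provides such terms, and none are needed if $Q\theta$ is ground. The resulting query $G$ is required. By correctness $comp(P)\not\models_3\neg G$, so $G$ is not false in some model of $comp(P)$.

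By Lemma 7, $G$ is an instance of an answer $Q\rho$ of $T$. As mgu's introduce no new function symbols, each function symbol of $Q\rho$ occurs in $P$ or $Q$, and hence in $P$ or $Q\theta$. By Lemma 6, $Q\theta$ is an instance of $Q\rho$.

(ii) By soundness and correctness, the ground instances of an answer of $T$ are allowed. So if $Q$ has no allowed ground instance, then $T$ has no empty node. As $T$ is non-diverging, it finitely fails. $\square$

## 4 The well-founded semantics

### 4.1 Program correctness and SLS-resolution

A program $P$ is **correct** w.r.t. $spec$ under WFS if the atoms true in $WF(P)$ are in $\mathit{St}$, and those false in $WF(P)$ are outside $\mathit{Snf}$. Then a ground query true in $WF(P)$ is allowed, and a required query is not false in $WF(P)$.

**Main SLS-trees** are as in Section 3.2, except that a failed tree may be infinite. Such a tree **fails** if all its leaves are marked failed. It is **non-diverging** if it has no floundered leaf. Soundness, **SLS-semi-completeness** and **semi-completeness** under WFS are defined as before, with $WF(P)$ in place of $comp(P)$ and failure in place of finite failure.

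### 4.2 Semi-completeness under the well-founded semantics

A non-diverging tree may now be infinite, so the descent needs a counter. We count the nodes of proof trees, as Stärk (1990) does in his completeness proof for SLD-resolution. Level mappings play a similar role in the work of Ferrand and Deransart (1993). In the next lemma, "false" refers to $WF(P)$.

**Lemma 9 (Weights).** *Each ground literal $L$ that is not false can be given an integer weight $|L|>0$ with the following property. Each ground atom $A$ that is not false is the head of a clause $A\gets L_1,\ldots,L_n$ of $ground(P)$ whose body is not false, and for which $|A|>|L_1|+\cdots+|L_n|$.*

*Proof.* By a proof tree we mean a finite tree of ground literals that are not false, in which negative literals are leaves and each atom forms, with its children, a clause of $ground(P)$.

Let $U$ be the set of atoms that are not false and are not roots of proof trees. Consider a clause of $ground(P)$ with its head in $U$ and its body not false. Some positive body literal is in $U$, since otherwise proof trees for the body literals would combine into one for the head. Thus $U$ is unfounded, and its atoms are false. So $U$ is empty.

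Let $|L|$ be the least number of nodes of a proof tree with root $L$. For an atom $A$, take the clause at the root of a smallest such tree. $\square$

**Lemma 10 (Descent, WFS).** *Let $T$ be a non-diverging main SLS-tree for $P$ and $Q$. If a ground instance $G$ of $Q$ is not false in $WF(P)$, then $G$ is an instance of an answer of $T$.*

*Proof.* Carry out the proof of Lemma 7 with $M=WF(P)$, which satisfies CET as it is a Herbrand interpretation. In step 2 use the clause from Lemma 9 instead of (S). Step 1 deletes a literal from $R^v$, and step 2 replaces an atom of $R^v$ by literals of smaller total weight. So the total weight of $R^v$ decreases at each step, and we reach a live pair with an empty node. This was the only use of the finiteness of $T$. $\square$

We obtain Theorem 22 of Drabent (2025).

**Theorem 11 (Semi-completeness, the well-founded semantics).** *Over an extended language, a program $P$ that is correct w.r.t. $spec$ under WFS is SLS-semi-complete, and hence semi-complete under WFS, w.r.t. $spec$. Over an arbitrary language, part (ii) of SLS-semi-completeness still holds, and so does part (i) for ground $Q\theta$.*

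*Proof.* (i) Form $G$ as in the proof of Theorem 8. It is required, so it is not false in $WF(P)$. Apply Lemma 10 and then Lemma 6.

(ii) By soundness and correctness, an answer would provide an allowed ground instance of $Q$. So the tree has neither an empty nor a floundered leaf, and it fails. $\square$

## 5 Conclusions

We proved the semi-completeness theorems of Drabent (2025) for both semantics, under a subset of his assumptions. Freezing the variables and the short argument for part (ii) are as in his proof. What changes is the central step, which shows that a required ground instance is covered by an answer. The lifts of derivations, the lifting lemma, the condition on the selection rule, the second tree and the three closure assumptions are all replaced by the two cases of Lemma 7.

The descent itself is a classical technique. The observation made here is that correctness provides exactly what it needs to start, namely a model in which the required instance is not false. The result parallels the case of definite programs, where semi-completeness follows from each specified atom being covered by a clause (Drabent 2016a, Theorem 5.6). For normal programs, property (S) plays the role of coverage, in a model whose existence is guaranteed by correctness.

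## Supplementary material

**Proof of Lemma 5.** Run the unification algorithm of Martelli and Montanari (1982) on the equations between the corresponding arguments of $E$ and $F$. The algorithm always terminates. It either fails, on a symbol clash or the occur check, or yields equations $Y_1=t_1,\ldots,Y_n=t_n$ such that $\mu_0=\{Y_1/t_1,\ldots,Y_n/t_n\}$ is an mgu.

The initial equations are true under $v$, and each step keeps them true. For decomposition this holds by injectivity, and for the other steps by the laws of equality. By CET, no equation true under $v$ causes a clash or fails the occur check. So the algorithm yields $\mu_0$, and $(t\mu_0)^v=t^v$ for all $t$.

For any mgu $\mu$ we have $\mu_0=\mu\eta$ for some $\eta$. Put $X^w=(X\eta)^v$ for each variable $X$. Then $(t\mu)^w=(t\mu\eta)^v=t^v$. $\square$

The equality $\mu_0=\mu\eta$ also shows that each function symbol of $\mu$ occurs in $\mu_0$, and thus in $E$ or $F$. This is the property of mgu's used in Theorem 8.

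**Proof of Lemma 6.** Let $\varphi=\{X_1/u_1,\ldots,X_k/u_k\}$ and $E\varphi=F\delta$. Define a map $*$ on ground terms by $u_j^*=X_j$, and by $g(t_1,\ldots,t_n)^*=g(t_1^*,\ldots,t_n^*)$ for all other terms. Apply it to queries argumentwise.

No non-variable subterm of $E$ or $F$ is instantiated to a $u_j$, because the main symbols differ. So, by induction on terms, $(E\varphi)^*=E$ and $(F\delta)^*=F\delta^*$, where $\delta^*$ maps each variable $Y$ of $F$ to $(Y\delta)^*$. Hence $E=F\delta^*$. $\square$

**Instances containing the extra symbol.** Theorems 8 and 11 also hold when the non-constant symbol $f$ of the extended language is absent from $P$ and $Q$ but occurs in $\theta$. About $E=Q\theta$, the last proof uses only that $s\varphi\neq u_j$ for each non-variable subterm $s$ of $E$ and each $j$.

To ensure this, let $N\geq1$ exceed the height of every term in $E$, where variables and constants have height 0. Choose $u_j$ with main symbol $f$ and height $jN$. The height of $s\varphi$ is then less than $N$ if $s$ is ground. Otherwise it is $iN+d$ for some $i$ and some $0<d<N$. In neither case is it the height of a $u_j$.
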